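# When the Lipschitz Constant of a Random Tanh Network Equals That of Its Linear Network

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lipschitz constant of a deep neural network (DNN) is used to measure expressiveness and to certify stability in feedback, but it is NP-hard to compute. For a tanh network without biases, deleting the activations gives a simple lower bound: the spectral norm of the product of the weight matrices. We ask when this bound is the true value. For wide Gaussian networks with high-dimensional inputs, we find a sharp threshold in terms of the depth, the weight variance, and the ratio of outputs to inputs. Above the threshold, and at polynomial width, the two numbers are exactly equal with probability tending to one. Below it, they differ by a constant factor. With unit-variance weights, the transition occurs when the network has as many outputs as inputs. With Xavier scaling, five hidden layers give equality even for a scalar output. The proof rests on a Gaussian comparison inequality obtained from Talagrand's positivity principle.

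## 1. Introduction

Lipschitz constants of DNNs enter robustness guarantees and stability conditions for learning-based control (Fazlyab et al., 2019). Since exact computation is NP-hard (Virmaux and Scaman, 2018), one usually works with bounds. Zhou and Schoellig (2019) study two of them for Gaussian weights. Their upper bound is the product of the spectral norms of the layers. Their lower bound, taken from Combettes and Pesquet (2020), is the Lipschitz constant of the linear network with the same weights. They estimate both bounds but do not locate the true constant between them.

Later work has determined orders of magnitude. For random ReLU networks, Geuchen et al. (2023) give bounds that match up to a constant factor for one hidden layer. Dirksen et al. (2025) achieve this at every depth for wide networks without biases. For tanh networks with Xavier scaling, Dick et al. (2026) prove a depth-independent upper bound on the unit cube. These results do not identify a leading constant, and so cannot decide whether a proposed bound is attained.

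In this work, we ask whether the nonlinearity increases the Lipschitz constant at all. For tanh networks, the answer changes at an explicit threshold. On one side of it, the Jacobian at the origin has the largest norm among all inputs, and the Lipschitz constant is a single singular value.

## 2. Preliminaries

We consider networks $f:\mathbb R^d\to\mathbb R^m$ with $L$ hidden layers of width $n$ and zero biases:

$$f(x)=W_{L+1}\tanh\big(W_L\cdots\tanh(W_1x)\big).$$

The weights are independent $\mathcal N(0,\sigma_w^2)$ variables. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm, and set

$$\rho(f)=\sup_{x\in\mathbb R^d}\|Df(x)\|,\qquad \underline\rho(f)=\|W_{L+1}\cdots W_1\|.$$

The first quantity is the global Lipschitz constant. The second equals $\|Df(0)\|$, so $\underline\rho(f)\le\rho(f)$.

Throughout, $L\ge1$ and $\varepsilon>0$ are fixed, $d\to\infty$, and

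$$n\ge d^{1+\varepsilon},\qquad m/d\to\gamma\in[0,\infty),\qquad g_n:=\sigma_w\sqrt n\in[1,n],\qquad g_n\to g\in[1,\infty].\tag{1}$$

The condition $g_n\ge1$ is the one imposed by Zhou and Schoellig, and their unit-variance examples correspond to $g=\infty$. Xavier scaling corresponds to $g=1$, since rescaling the first or last layer does not change $\rho/\underline\rho$. The abbreviation w.h.p. means with probability tending to one.

## 3. The Linear Network as the Exact Lipschitz Constant

This section states the results. The proofs are in the appendices.

### 3.1 Losses and Gains Near the Origin

Define

$$\theta=1+\sqrt\gamma,\qquad \Theta=\frac{2\big(\sum_{l=0}^{L-1}g^{4l}\big)^{1/2}}{\sum_{l=0}^{L-1}g^{2l}},\tag{2}$$

with $\Theta=2$ when $g=\infty$.

The following heuristic explains these quantities. At a small input, the pre-activations of layer $l$ have variance $\tau_l\propto g^{2(l-1)}$, and $\tanh'(z)\approx1-z^2$. The mean of $z^2$ lowers the normalized Jacobian norm by $(\sqrt m+\sqrt d)\sum_l\tau_l$. The fluctuations of $z^2$ produce a random quadratic form in the input direction, and its best direction gains $2\sqrt d\,(\sum_l\tau_l^2)^{1/2}$. The loss is larger when $\theta>\Theta$. Depth helps because the losses add linearly and the gains add in quadrature.

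### 3.2 A Sharp Threshold

We prove that this local competition decides the supremum over all of $\mathbb R^d$.

#### 3.2.1 Above the Threshold

**Theorem 1 (Exactness of the Linear Lower Bound).** *Assume (1) and $\theta\ge\Theta$. Then, in probability,*

$$\frac{\rho(f)}{\underline\rho(f)}\to1\qquad\text{and}\qquad\frac{\rho(f)}{\sigma_w^{L+1}n^{L/2}(\sqrt m+\sqrt d)}\to1 .$$

*If moreover $\theta>\Theta$ and $n\ge d^6$, then w.h.p. the origin is the unique maximizer of $\|Df(x)\|$, and*

$$\rho(f)=\|W_{L+1}W_L\cdots W_1\|.$$

The expression $\sigma_w^{L+1}n^{L/2}(\sqrt m+\sqrt d)$ is the explicit part of the lower bound conjectured by Zhou and Schoellig. Above the threshold it is therefore the asymptotic value of the nonlinear network's Lipschitz constant.

#### 3.2.2 Below the Threshold

**Theorem 2 (Strict Gain from the Nonlinearity).** *Assume (1) and $\theta<\Theta$. There is $c=c(L,g,\gamma)>0$ such that w.h.p. $\rho(f)\ge(1+c)\underline\rho(f)$.*

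Thus $\rho(f)/\underline\rho(f)\to1$ if and only if $\theta\ge\Theta$.

#### 3.2.3 Differences Compared to Earlier Estimates

- *Precision.* To our knowledge, these are the first results to give the exact global Lipschitz constant of a deep nonlinear Gaussian network, or a threshold for it. For scalar output and the Xavier normalization of Dick et al. (2026), their upper bound is $O(\sqrt d)$. Theorem 1 gives the value $(2+o(1))\sqrt{d/n}$ for $L\ge4$. Their bound allows biases and growing depth, which ours does not.
- *Method.* The supremum runs jointly over an input and a tangent direction. The usual Sudakov–Fernique comparison loses a constant on pairs that rotate these two vectors into each other. We remove such pairs by a small random perturbation. This follows an idea from vector spin glasses, where perturbations force overlap matrices to be symmetric (Panchenko, 2018).

## 4. Examples

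### 4.1 The Threshold for Different Architectures

Table 1 evaluates the critical ratio $\gamma_c=\max(\Theta-1,0)^2$ of outputs to inputs.

*Table 1: Critical ratio $\gamma_c$, computed from (2).*

| | $L=1$ | $L=2$ | $L=3$ | $L=4$ | $L=5$ |
|---|---|---|---|---|---|
| $g=1$ | 1 | 0.172 | 0.024 | 0 | 0 |
| $g=\sqrt2$ | 1 | 0.241 | 0.096 | 0.053 | 0.037 |
| $g=\infty$ | 1 | 1 | 1 | 1 | 1 |

For $g=1$ we have $\Theta=2/\sqrt L$. A scalar-output network is then below the threshold for $L\le3$, on it for $L=4$, and strictly above it for $L\ge5$. More generally, some depth puts a scalar-output network above the threshold if and only if $g^2<5/3$.

### 4.2 Stability of a Feedback Loop

Consider $\dot x=Ax+f(x)$, where $PA+A^\top P=-Q$ and $P,Q\succ0$. The Lyapunov test used by Zhou and Schoellig guarantees stability if $\rho(f)<\lambda_{\min}(Q)/(2\lambda_{\max}(P))$. Here $m=d$, so $\theta>\Theta$ whenever $L\ge2$ and $g<\infty$. For $n\ge d^6$, one singular value computation then evaluates the test exactly, w.h.p. The product of the layer norms overestimates $\rho(f)$ by a factor asymptotic to $2^{L-2}\sqrt{n/d}$.

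## 5. Discussion on the Assumptions

Zero biases make the linear network a Jacobian of $f$. With biases or other activations, $\underline\rho(f)$ need not be a lower bound at all. The global part of our proof also uses inequalities specific to tanh.

The results concern fixed depth and large input dimension. We have not optimized the exponent in $n\ge d^6$, which is used only to control inputs close to the origin. We do not determine whether exact equality holds at nearly linear width, or at $\theta=\Theta$.

## 6. Conclusion

We determined when a wide Gaussian tanh network has the Lipschitz constant of its linear network. The answer is the comparison of $\theta$ with $\Theta$. Additional outputs and layers favor equality, and larger weights work against it.

## Appendix A. Proofs of the Main Results

Constants $c,C>0$ may depend on $L,\varepsilon,g,\gamma$. We use Gaussian concentration and the inequalities of Bernstein, Dudley and Chevet (Vershynin, 2018). We also use the Gaussian Poincaré inequality and the classical limits of the norms of Gaussian matrices.

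### A.1 Normalization and Finite-Width Estimates

Put $G_l=W_l/\sigma_w$, $G=G_{L+1}$, $\epsilon_l=g_n^{l-L}$ and $\phi_l(t)=\tanh(\epsilon_lt)/\epsilon_l$. The derivatives of $\phi_l$ of each positive order are bounded uniformly in $n$. Define

$$\mathbf z_1=G_1x,\qquad \mathbf z_{l+1}=n^{-1/2}G_{l+1}\phi_l(\mathbf z_l),\qquad \Phi(x)=n^{-1/2}\phi_L(\mathbf z_L),\qquad F=G\Phi .$$

Then $f(\epsilon_1x/\sigma_w)=g_nF(x)$. The Jacobians of $f$ are those of $F$ multiplied by $\sigma_w^{L+1}n^{L/2}$, so it suffices to study $F$. For unit vectors $v$, write $\psi(x,v)=D\Phi(x)v$.

We use the usual covariance recursion (Poole et al., 2016), extended to derivatives. For $g<\infty$, let $(z_1,y_1,z_1',y_1')$ be centered Gaussian, with the Gram matrix of $(g^{1-L}x,v,g^{1-L}x',v')$ as covariance. Let $(z_{l+1},y_{l+1},z_{l+1}',y_{l+1}')$ be centered Gaussian with the same second moments as $(h(z_l,y_l),h(z_l',y_l'))$, where

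$$h(z,y)=(g\tanh z,\ y\operatorname{sech}^2z).$$

Set $K(x,v;x',v')=\mathbb E\,y_{L+1}y_{L+1}'$.

If $g=\infty$, the first $L-1$ activations tend to the identity. In that case we define $K$, and all quantities derived from this recursion, using $(L,g)=(1,1)$. This is consistent with $\Theta=2$.

**Lemma 3 (Finite-Width Estimates).** *W.h.p. the hidden layers have the following properties.*

*(a) For fixed $R$, $\langle\psi(x,v),\psi(x',v')\rangle=K(x,v;x',v')+o(1)$ uniformly over $|x|,|x'|\le R$ and unit $v,v'$.*

*(b) For $|x|,|x'|\le n^L$, $|\psi(x,v)-\psi(x',v')|\le C(|x-x'|+|v-v'|+n^{-c})$.*

*(c) For all $x$, $|\psi(x,v)|\le C\min(1,|x|^{-c}+n^{-c})$.*

*(d) For every $\delta\in(0,1)$, the set $T=\{\psi(x,v):x\in\mathbb R^d,|v|=1\}\cup\{0\}$ can be covered by $(C/\delta)^{Cd}$ balls of radius $\delta$.*

*(e) If $n\ge d^6$, then $\|D^j\Phi(x)\|\le C$ for $|x|\le1$ and $1\le j\le5$.*

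*Proof.* Write $\|a\|_{p,n}=(n^{-1}\sum_i|a_i|^p)^{1/p}$ and $\mathbf y_l=D\mathbf z_l(x)v$. W.h.p. $\|G_l\|\le3\sqrt n$ for $l\le L$. On this event, each layer is $C$-Lipschitz in $x$ for $\|\cdot\|_{2,n}$, and its derivatives of orders one to six are at most $n^C$. For $|x|\le n^L$, it therefore suffices to prove the estimates on an $n^{-C}$-net of pairs $(x,v)$. This net has $e^{O(d\log n)}$ points.

Choose $\kappa>0$ with $n^{1-2\kappa}\gg d\log n$. Given the earlier layers, the rows of $(\mathbf z_l,\mathbf y_l,\mathbf z_l',\mathbf y_l')$ are i.i.d. centered Gaussian. Bernstein's inequality and a union bound give two properties, simultaneously for all layers and pairs of net points.

1. The joint empirical second moments of $\phi_l(z)/(1+|x|)$, $\phi_l'(z)y$ and their counterparts at $(x',v')$ are within $n^{-\kappa}$ of their conditional expectations.
2. At least $n/4$ coordinates of $\mathbf z_l$ have absolute value at least their conditional standard deviation.

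Property 1 gives (a) by induction, because the covariance update is continuous in the covariance and in $\epsilon_l\in[0,1]$. It also gives (b), because conditionally

$$\mathbb E\big(\phi_l'(z)y-\phi_l'(z')y'\big)^2\le2\mathbb E(y-y')^2+C\,\mathbb E(z-z')^2 .$$

For (c), let $s_l$ be the conditional standard deviation of a coordinate of $\epsilon_l\mathbf z_l$. Then $s_1=g_n^{1-L}|x|$, and property 2 gives $s_{l+1}\ge cg_n\min(s_l,1)$. Hence $s_L\ge c\min(|x|,g_n)$. Using $s_1$ if $g_n\le|x|^{1/L}$ and $s_L$ otherwise, we obtain $\max_ls_l\ge c|x|^{1/L}$ for $|x|\ge1$. Property 1 and Cauchy–Schwarz give

$$\|\phi_l'(\mathbf z_l)\mathbf y_l\|_{2,n}^2\le Cs_l^{-1/2}+n^{-\kappa}.$$

Later layers enlarge this by at most a constant factor, which proves (c) for $|x|\le n^L$. At $|x|=n^L$ we have $s_1\ge n$. The left side for $l=1$ is nonincreasing along rays, which covers larger $x$.

For $\delta\ge Cn^{-c}$, (d) follows from (b) and (c), since inputs with $|x|\ge(C/\delta)^{1/c}$ are mapped within $\delta$ of zero. For smaller $\delta$, note that $\psi$ is an $n^C$-Lipschitz function of $(\tanh(\epsilon_1G_1x),v)$. Take the level sets of the $n$ coordinates of $\tanh(\epsilon_1G_1x)$ at spacing $\delta n^{-C}$. These are at most $n^C/\delta$ hyperplanes, and they cut $\mathbb R^d$ into at most $(n^C/\delta)^d$ cells. Since $n\le(C/\delta)^C$ in this range, (d) follows.

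For (e), the norm $\|\cdot\|_{10,n}$ is $n^{-1/10}$-Lipschitz. At each net point, except with probability $Ce^{-cn^{1/5}}$, each $\|\partial_v^j\mathbf z_l\|_{10,n}$ with $j\le5$ is therefore at most $C$ times the conditional standard deviation of a coordinate. A union bound applies because $n^{1/5}\gg d\log n$. By the chain rule, $\partial_v^j\phi_l(\mathbf z_l)$ is a sum of products of at most five such derivatives, with bounded coefficients. Hölder's inequality bounds it in $\|\cdot\|_{2,n}$, which bounds the standard deviations in the next layer. Induction and polarization give (e). ∎

From now on we condition on hidden layers satisfying Lemma 3, so that only $G$ is random. By (d), Dudley's and Chevet's inequalities, and concentration, each fixed $\delta\in(0,1/2)$ satisfies w.h.p.

$$|G(\psi-\psi')|\le C\delta\sqrt{d\log(1/\delta)}\qquad\text{for all }\psi,\psi'\in T\text{ with }|\psi-\psi'|\le\delta.\tag{3}$$

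By (a), $D\Phi(0)^\top D\Phi(0)=I+o(1)$ in operator norm. Hence

$$\|DF(0)\|/\sqrt d\to\theta\quad\text{in probability}.\tag{4}$$

### A.2 A Gaussian Comparison for Symmetric Overlaps

**Theorem 4 (Talagrand's Positivity Principle; Panchenko, 2007, Theorem 1).** *For every $\epsilon>0$ there is $t<\infty$ with the following property. Let $\pi$ be a probability measure on the unit sphere of any $\mathbb R^N$, and put*

$$P(z)=t\sum_{p\ge1}2^{-p}u_p\langle G^{(p)},z^{\otimes p}\rangle .$$

*Here the $u_p$ are uniform on $[0,1]$, the $G^{(p)}$ are standard Gaussian tensors, and all are independent. If $\pi_P\propto e^P\pi$, then $\mathbb E\,\pi_P^{\otimes2}\{z\cdot z'\le-\epsilon\}\le\epsilon$.*

**Lemma 5 (Comparison on Nearly Real Overlaps).** *For $\epsilon,\delta,M>0$ there is $C_0=C_0(\epsilon,\delta,M)$ with the following property. Let $X,Y$ be centered Gaussian processes on a finite set $I$, and let $\zeta_i$, $i\in I$, be unit vectors in $\mathbb C^d$. Suppose $\mathbb E(X_i-X_j)^2\le M$ for all $i,j$, and*

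$$\mathbb E(X_i-X_j)^2\le\mathbb E(Y_i-Y_j)^2+\epsilon\qquad\text{whenever }|\operatorname{Im}\langle\zeta_i,\zeta_j\rangle|<\delta .$$

*Then $\mathbb E\max X\le\mathbb E\max Y+\sqrt{2\epsilon(\log|I|+C_0)}$.*

*Proof.* Every nonreal number has a power with negative real part. By compactness, there are $k_0$ and $\epsilon'>0$ such that

$$|\omega|\le1,\ |\operatorname{Im}\omega|\ge\delta\quad\Longrightarrow\quad\min_{k\le k_0}\operatorname{Re}\omega^k\le-\epsilon'.$$

Decrease $\epsilon'$ so that $Mk_0\epsilon'\le\epsilon$.

Viewed as real vectors, the $\zeta_i^{\otimes k}$ are unit vectors with inner products $\operatorname{Re}\langle\zeta_i,\zeta_j\rangle^k$. For each $k\le k_0$, evaluate on them an independent perturbation from Theorem 4 with parameter $\epsilon'$. Let $P_i$ be the sum of these perturbations. Take $X,Y,P$ independent, and for $\lambda>0$ set

$$\varphi(s)=\mathbb E\log\sum_i\exp\big(\lambda\sqrt s\,X_i+\lambda\sqrt{1-s}\,Y_i+P_i\big).$$

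Draw two indices independently from the corresponding Gibbs measure. For each $k$, apply Theorem 4 conditionally on everything except the $k$th perturbation. It follows that $|\operatorname{Im}\langle\zeta_i,\zeta_j\rangle|\ge\delta$ has probability at most $k_0\epsilon'$.

By Gaussian integration by parts, $\varphi'(s)$ is $\lambda^2/4$ times the expected Gibbs average of $\mathbb E(X_i-X_j)^2-\mathbb E(Y_i-Y_j)^2$. Thus $\varphi'(s)\le\lambda^2\epsilon/2$.

Given the uniform variables, $P_i$ is centered Gaussian with variance at most $2C_0:=k_0t^2$. Jensen's inequality gives

$$\varphi(1)\ge\lambda\mathbb E\max X,\qquad\varphi(0)\le\lambda\mathbb E\max Y+\log|I|+C_0 .$$

Optimizing over $\lambda$ proves the lemma. ∎

### A.3 The Jacobian on a Sphere

For $z\sim\mathcal N(0,q)$ and $t=\tanh z$, define the following functions of $q>0$:

$$\mu=\mathbb Et^2,\quad\chi=\mathbb E(1-t^2)^2,\quad w=\chi^{-1/2},\quad k=\frac{q\chi}\mu,\quad\lambda=\frac{\mathbb E[zt(1-t^2)]}\mu,\quad b=\frac q{\sqrt{1+5q}} .$$

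A tilde denotes expectation with the weight $(1-t^2)^2/\chi$. Put

$$\nu=\tilde{\mathbb E}t^2,\qquad\eta=\tilde{\mathbb E}[zt],\qquad\underline\mu=1-\frac2{1+\sqrt{1+4q}} .$$

**Lemma 6 (One Layer).**

*(i) $\tilde{\mathbb E}z^2\le q$, $\ \eta\le1/4$, $\ \eta^2\le q\nu\le b^2$, and $\widetilde{\operatorname{Var}}(zt)\le q\nu+\eta^2$.*

*(ii) $0\le\lambda\le1-\frac43\eta$.*

*(iii) $\mu$ and $w$ are increasing, $\underline\mu\le\mu\le q$, and $1\le k\le w^2$.*

*(iv) For $q\le12$, $w>1+b$ and $k\le1+b+b^2/2$. For $q\ge12$, $w\ge2.55$. For all $q$, $2b\le w^2-1$.*

Fix an input radius $r>0$. Let $\tau_l=g^{2(l-L)}r^2$, so that $\Theta=2\|\tau\|_2/\|\tau\|_1$. The variances of the $z_l$ are $q_1=\tau_1$ and $q_{l+1}=g^2\mu(q_l)$. A subscript $l$ on any function above means evaluation at $q_l$. Set

$$p_l=\tau_l\prod_{j<l}\chi_j=q_l\prod_{j<l}k_j,\qquad\Omega=\prod_{l=1}^Lw_l,\qquad\beta^2=4\sum_{l=1}^Lp_l\nu_l,$$

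$$H(\Omega)=\tfrac12+\sqrt{2\log(2\Omega^2)},\qquad\mathcal M(r)=\frac{\theta+\min(\beta,H(\Omega))}{\Omega}.$$

The function $\mathcal M$ is continuous.

**Lemma 7 (All Layers).** *We have $\beta\le\Omega^2-1$. If $\theta\ge\Theta$, then $\mathcal M(r)<\theta$ for every $r>0$.*

Both lemmas are proved in Appendix B.

**Proposition 8 (Bound on a Sphere).** *For fixed $r>0$, w.h.p. $\sup_{|x|=r}\|DF(x)\|\le(\mathcal M(r)+o(1))\sqrt d$.*

*Proof.* Write $x=re_1$ and $v=e_1\cos\alpha+e_2\sin\alpha$, where $E=(e_1,e_2)$ is an orthonormal frame and $\alpha\in[0,\pi]$. We must bound $X(u,E)=u^\top G\psi(x,v)$ over unit $u\in\mathbb R^m$. By Lemma 3(b) and (3), we may fix $\alpha$ and restrict $(u,E)$ to a net $I$ of arbitrarily small fixed mesh. Then $\log|I|=O(d)$.

*Step 1: increments for symmetric overlaps.* Let $E,E'$ be frames with $E^\top E'$ symmetric. Then $Z_l=(z_l,y_l)$ and $Z_l'$ are exchangeable for $l=1$, and hence for every $l$. In particular, $Z_l+Z_l'$ and $Z_l-Z_l'$ are independent.

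Put $\Gamma_l=\operatorname{Cov}(Z_l-Z_l')$. For any linear combination $h_0$ of the components of $h$, the Poincaré inequality gives

$$\mathbb E(h_0(Z_l)-h_0(Z_l'))^2\le4\,\mathbb E\operatorname{Var}\big(h_0(Z_l)\mid Z_l+Z_l'\big)\le\mathbb E\,\nabla h_0(Z_l)^\top\Gamma_l\nabla h_0(Z_l).$$

With $t_l=\tanh z_l$, this says

$$\Gamma_{l+1}\preceq\mathbb E[J_l\Gamma_lJ_l^\top],\qquad J_l=(1-t_l^2)\begin{pmatrix}g&0\\-2t_ly_l&1\end{pmatrix}.$$

Iterate, taking the $Z_l$ independent across layers. The bottom row of $J_L\cdots J_1$ is

$$\prod_l(1-t_l^2)\cdot\Big(-2\sum_lg^{l-1}t_ly_l,\ 1\Big).$$

Let $S=\sum_l\sqrt{\tau_l}\,t_ly_l$, and apply the tilt in every layer. We obtain

$$\Omega^2\,\mathbb E(y_{L+1}-y_{L+1}')^2\le\big|v-v'-2(\tilde{\mathbb E}S)(e_1-e_1')\big|^2+4\widetilde{\operatorname{Var}}(S)\,|e_1-e_1'|^2.\tag{5}$$

*Step 2: the moments of $S$.* Put $a_l=\prod_{j<l}\lambda_j\in[0,1]$. By the covariance recursion and induction,

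$$\sqrt{\tau_l}\,y_l=a_lz_l\cos\alpha+\xi_l,$$

where $\xi_l$ is centered Gaussian and independent of $z_l$. Since $\tilde{\mathbb E}z_l^2\le q_l$, we have $\mathbb Ey_{l+1}^2\le\chi_l\mathbb Ey_l^2$. Therefore

$$\mathbb Ey_{L+1}^2\le\Omega^{-2},\qquad\mathbb E\xi_l^2\le p_l-a_l^2q_l\cos^2\alpha .$$

Define $A=\sum_l2a_l\eta_l$ and $\Delta=\sum_l(2a_l\eta_l)^2$. Lemma 6(i) gives

$$2\tilde{\mathbb E}S=A\cos\alpha,\qquad4\widetilde{\operatorname{Var}}(S)\le\beta_\alpha^2:=\beta^2+\Delta\cos^2\alpha,\qquad\Delta\le\min(A/2,\beta^2).$$

By Lemma 6(ii), $0\le A\le\frac32\sum_l(a_l-a_{l+1})\le\frac32$. Together with Lemma 7, these bounds imply

$$(1-A)^2+\Delta\le1,\qquad\beta_\alpha\sin\alpha\le\beta,\qquad\beta_\alpha\le\sqrt{(\Omega^2-1)^2+3/4}\le\Omega^2.\tag{6}$$

*Step 3: comparison.* For independent standard Gaussian vectors $\mathbf g_0,\mathbf g_1,\mathbf g_2$, define

$$\Omega\,Y(u,E)=\mathbf g_0\cdot u+\mathbf g_1\cdot\big((1-A)e_1\cos\alpha+e_2\sin\alpha\big)+\beta_\alpha\,\mathbf g_2\cdot e_1 .$$

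The increments of $X$ satisfy

$$\mathbb E(X-X')^2=|\psi-\psi'|^2+|u-u'|^2\langle\psi,\psi'\rangle .$$

By Lemma 3(a), (5) and Step 2, they exceed those of $Y$ by at most $o(1)$ when $E^\top E'$ is symmetric. The limiting increments are uniformly continuous in the $2\times2$ contraction $E^\top E'$. Hence the excess is arbitrarily small when this matrix is nearly symmetric.

For $\zeta=(e_1+ie_2)/\sqrt2$ we have $2|\operatorname{Im}\langle\zeta,\zeta'\rangle|=|e_1\cdot e_2'-e_2\cdot e_1'|$. Lemma 5 therefore gives, uniformly over nonempty $I'\subseteq I$,

$$\mathbb E\max_{I'}X\le\mathbb E\max_{I'}Y+o(\sqrt d).\tag{7}$$

*Step 4: two bounds.* The last two terms of $\Omega Y$ equal $\operatorname{tr}([\mathbf g_1\ \mathbf g_2]^\top EN)$, where

$$N=\begin{pmatrix}(1-A)\cos\alpha&\beta_\alpha\\\sin\alpha&0\end{pmatrix}.$$

By (6), its nuclear norm satisfies $\|N\|_*^2=\|N\|_F^2+2|\det N|\le(1+\beta)^2$. Also $\mathbb E\|[\mathbf g_1\ \mathbf g_2]\|\le\sqrt d+\sqrt2$. Thus (7) and concentration give, w.h.p.,

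$$\Omega\max_IX\le(\theta+\beta+o(1))\sqrt d .$$

For fixed $\varsigma\in(0,1)$, the unit ball can be covered by $e^{o(d)}\varsigma^{-d}$ balls of radius $\varsigma$ (Rogers, 1963). Take $\varsigma=1/(2\Omega^2)$ and split $I$ according to a ball containing $e_1$. On each part, (6) gives

$$\Omega\,\mathbb E\max Y\le\sqrt m+\sqrt d+\tfrac12\sqrt d .$$

Apply (7), concentration with variance at most $\Omega^{-2}+o(1)$, and a union bound over the parts. This yields $\Omega\max_IX\le(\theta+H(\Omega)+o(1))\sqrt d$ w.h.p. ∎

### A.4 Proof of Theorem 1

By Lemma 3(c) and (3), there is a constant $R$ such that w.h.p. $\|DF(x)\|\le\frac12\sqrt d$ for $|x|\ge R$. Fix $r_0\in(0,R)$. By Lemma 7, $\max_{[r_0,R]}\mathcal M<\theta$. Apply Proposition 8 on a fine grid of radii and interpolate using Lemma 3(b) and (3). For some $c(r_0)>0$, w.h.p.

$$\sup_{|x|\ge r_0}\|DF(x)\|\le(\theta-c(r_0))\sqrt d.\tag{8}$$

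For $|x|\le r_0$ and small $r_0$, Lemma 3(b) and (3) give

$$\|DF(x)-DF(0)\|\le Cr_0\sqrt{d\log(1/r_0)}.$$

Letting $r_0\to0$ and using (4) proves both limits.

Now suppose $\theta>\Theta$ and $n\ge d^6$. By Lemma 3(e), the vectors $D^4\Phi(x)[v_1,\dots,v_4]$, with all five arguments in the unit ball, form a $C$-Lipschitz image of a bounded subset of $\mathbb R^{5d}$. Dudley's and Chevet's inequalities and concentration give $\sup_{|x|\le1}\|D^4F(x)\|\le C\sqrt d$ w.h.p.

Since $F$ is odd, $D^2F(0)=0$. For unit $e$ and $r\le1$, we therefore have

$$DF(re)=DF(0)+r^2Q_e+O(r^3\sqrt d)$$

for a matrix $Q_e$. Let $0<r\le r_0\le1$ and $s=r^2/r_0^2$. Eliminating $Q_e$ gives

$$\|DF(re)\|\le(1-s)\|DF(0)\|+s\|DF(r_0e)\|+Csr_0^3\sqrt d.\tag{9}$$

As $r\to0$, we have $\beta=2\|\tau\|_2+O(r^4)$ and $\Omega=1+\|\tau\|_1+O(r^4)$. Since $\|\tau\|_1\ge r^2$,

$$\mathcal M(r)\le\theta-(\theta-\Theta)r^2+O(r^4).$$

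Insert Proposition 8 at radius $r_0$ and (4) into (9). Simultaneously for all $e$ and $r\le r_0$,

$$\|DF(re)\|\le\|DF(0)\|-s\big((\theta-\Theta)r_0^2-Cr_0^3-o(1)\big)\sqrt d .$$

For a small fixed $r_0$, the bracket is eventually positive. Together with (8) and (4), this shows that w.h.p. the origin is the unique maximizer. ∎

### A.5 Proof of Theorem 2

Let $\Pi$ be the orthogonal projection onto the range of $D\Phi(0)$. Choose unit vectors $u,v$ with $u^\top DF(0)v=\|DF(0)\|$. They are functions of $G\Pi$, which is independent of $G(I-\Pi)$.

Fix a small $r>0$. For unit $e\perp v$, put $\psi_e=\psi(re,v)$. In the covariance recursion for $(re,v)$, $y_l$ is independent of $z_l$ in every layer. Consequently,

$$K(re,v;0,v')=(v\cdot v')\prod_l(1-\mu_l).$$

Lemma 3(a) then gives $\Pi\psi_e=\prod_l(1-\mu_l)\,D\Phi(0)v+o(1)$ uniformly in $e$. Since $\|G\Pi\|=O(\sqrt d)$ w.h.p.,

$$u^\top G\Pi\psi_e=\big(\theta-\theta\|\tau\|_1+O(r^4)+o(1)\big)\sqrt d.\tag{10}$$

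For $e,e'\perp v$, the same recursion gives

$$K(re,v;re',v)=\prod_l\mathbb E[\operatorname{sech}^2z_l\operatorname{sech}^2z_l'].$$

Here $q_l=\tau_l+O(r^4)$ and $\mathbb Ez_lz_l'=\tau_l\,e\cdot e'+O(r^4)$. The $l$th factor is therefore

$$\chi_l-\tfrac12\mathbb E(\operatorname{sech}^2z_l-\operatorname{sech}^2z_l')^2=\chi_l-2\tau_l^2\big(1-(e\cdot e')^2\big)+O(r^6).$$

Conditionally on $G\Pi$, the process $X_e=u^\top G(I-\Pi)\psi_e$ is centered Gaussian with bounded variance, and

$$\mathbb E(X_e-X_{e'})^2=4\|\tau\|_2^2\big(1-(e\cdot e')^2\big)+O(r^6)+o(1).$$

The main term is the squared increment of $Y_e=\|\tau\|_2\,e^\top Me$, where $M$ is a GOE matrix on $v^\perp$ with off-diagonal variance one. Take an $r$-net $I$ of the unit sphere of $v^\perp$ with $|I|\le(3/r)^d$. Then

$$\mathbb E\max_IY\ge(2-O(r)-o(1))\|\tau\|_2\sqrt d .$$

If the squared increments of two centered Gaussian processes on $I$ differ by at most $\epsilon$, their expected maxima differ by at most $\sqrt{\epsilon\log|I|}$ (Chatterjee, 2005). Combining this with concentration and (10), we obtain w.h.p.

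$$\frac{\rho(F)}{\sqrt d}\ge\theta+(\Theta-\theta)\|\tau\|_1-Cr^3\sqrt{\log(3/r)}-o(1).$$

Since $\|\tau\|_1\ge r^2$, a small fixed $r$ and (4) prove the theorem. ∎

## Appendix B. Inequalities for the Tanh Recursion

### B.1 Proof of Lemma 6

*(i)* Gaussian integration by parts gives $\tilde{\mathbb E}[z\varphi]=q\,\tilde{\mathbb E}[\varphi'-4t\varphi]$. Taking $\varphi=z$, $t$ and $zt^2$ yields

$$\tilde{\mathbb E}z^2=q(1-4\eta),\qquad\eta=q(1-5\nu),\qquad\tilde{\mathbb E}[z^2t^2]=q\big(\nu+2\eta-6\tilde{\mathbb E}[zt^3]\big).$$

Since $\nu\le\eta\le\tilde{\mathbb E}z^2$, we obtain

$$\eta\le\frac q{1+4q},\qquad\nu\le\frac q{1+5q}.$$

Cauchy–Schwarz gives $\eta^2\le q\nu$.

Under the tilt, $t$ has a symmetric density proportional to $(1-t^2)e^{-z^2/2q}$, which decreases in $|t|$. Its law is a mixture of centered uniform laws, so $\tilde{\mathbb E}t^4\ge\frac95\nu^2$. Both $z/t$ and $t^2$ increase in $|t|$. Chebyshev's association inequality with weight $t^2$ gives

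$$\tilde{\mathbb E}[zt^3]\ge\eta\,\tilde{\mathbb E}t^4/\nu\ge\tfrac95\eta\nu .$$

Hence $\tilde{\mathbb E}[z^2t^2]\le q\nu+2q\eta(1-5\nu)=q\nu+2\eta^2$, which is the variance bound.

*(ii)* The power series of $\operatorname{artanh}$ gives $z(1-t^2)/t\le1-\frac23t^2$. Thus $\lambda\le1-\frac23\mathbb Et^4/\mu$. Moreover,

$$\mathbb Et^4\ge\mathbb E[zt^3(1-t^2)]=q\,\mathbb E[t^2(3-5t^2)(1-t^2)]\ge q\,\mathbb E[t^2(2-4t^2)].$$

Therefore $\mathbb Et^4/\mu\ge2q/(1+4q)\ge2\eta$.

*(iii)* Monotonicity and $\mu\le q$ are immediate, and $k\ge1$ is the Poincaré inequality. Cauchy–Schwarz gives

$$\mu\ge(\mathbb Ezt)^2/q=q(1-\mu)^2\ge q\chi^2 .$$

This implies $\mu\ge\underline\mu$ and $k\le w^2$.

*(iv)* Differentiation gives $(\log w)'=\eta/q=1-5\nu\ge1/(1+5q)$. Also $\chi\le\frac43(2\pi q)^{-1/2}$. Hence

$$w\ge\max\big\{(1+5q)^{1/5},\ (9\pi q/8)^{1/4}\big\}.$$

In particular, $w(12)\ge2.55$.

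Write $1+5q=e^{5s}$. The ratio

$$\frac b{e^s-1}=\frac15\sum_{j=0}^4e^{(j-5/2)s}$$

is convex in $s$ and equals one at $s=0$. At $q=2.4$ it is less than one, since $b<0.666$ and $e^s>1.67$. Thus $w>1+b$ on $(0,2.4]$.

The function $(9\pi q/8)^{1/4}-1-\sqrt{q/5}$ is concave in $q^{1/4}$. It exceeds $1.7-1.693$ at $q=2.4$ and $2.55-2.5492$ at $q=12$. As $b\le\sqrt{q/5}$, this gives $w>1+b$ on $[2.4,12]$.

The bound $2b\le w^2-1$ follows for $q\le12$. For $q>12$, use $2b+1\le1.2\sqrt q\le w^2$.

Finally, put

$$Z=\sqrt{1+5q}=\tfrac52b+\sqrt{1+\tfrac{25}4b^2}\le1+\tfrac72b+b^2 .$$

Then

$$\frac q{\underline\mu}=q+\frac{1+\sqrt{1+4q}}2\le\tfrac12+(b+\tfrac12)Z\le1+\tfrac{11}4b+4b^2+b^3\le(1+b)^2\big(1+b+\tfrac12b^2\big).$$

For $q\le12$, dividing by $w^2\ge(1+b)^2$ proves the bound on $k$. ∎

### B.2 Proof of Lemma 7

By Lemma 6,

$$\beta\le2\sum_lb_l\prod_{j<l}w_j\le\sum_l(w_l^2-1)\prod_{j<l}w_j^2=\Omega^2-1 .$$

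It remains to prove $\min(\beta,H(\Omega))<\theta(\Omega-1)$. We have $\theta\ge1$ and $\theta\ge\Theta\ge2/\sqrt L$. The sequence $(q_l)$ is monotone, because $q\mapsto g^2\mu(q)$ is increasing.

*Case 1: some $q_l>12$.* Then $\Omega\ge2.55$. If $L=1$, then $\theta\ge2$. If $g^2>12$, then $\Theta^2\ge4(g^2-1)/(g^2+1)$ gives $\theta\ge1.83$.

Otherwise $q_1>12$. By Lemma 6(iii), the variances $q_2,q_3,q_4$, when present, are at least $3/4,1/3,1/5$. By Lemma 6(iv), $w_2,w_3,w_4$ are then at least $1.34,1.2,1.14$. In all situations we have $\theta\ge\theta_0$ and $\Omega\ge\Omega_0$, with the following values.

| Situation | $\theta_0$ | $\Omega_0$ | $\theta_0(\Omega_0-1)\ge$ | $H(\Omega_0)\le$ |
|---|---|---|---|---|
| $L=1$ or $g^2>12$ | 1.83 | 2.55 | 2.83 | 2.77 |
| otherwise, $L=2$ | 1.41 | 3.4 | 3.38 | 3.01 |
| otherwise, $L=3$ | 1.15 | 4.1 | 3.56 | 3.16 |
| otherwise, $L\ge4$ | 1 | 4.6 | 3.60 | 3.24 |

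Since $H'<1$ on $[2.55,\infty)$, we obtain $H(\Omega)<\theta(\Omega-1)$.

In the remaining cases all $q_l\le12$. Put

$$c_l=b_l\prod_{j<l}\sqrt{k_j},\qquad B=\|c\|_2,\qquad U=\prod_l(1+b_l)-1 .$$

Lemma 6 gives $\beta\le2B$ and $\|c\|_1\le U<\Omega-1$. It suffices to prove $2B\le\theta U$.

*Case 2: $(q_l)$ is nondecreasing.* We have $c_l^2=p_lq_l/(1+5q_l)$. The ratio

$$p_{l+1}/p_l=g^2\chi_l=k_lq_{l+1}/q_l$$

lies in $[1,g^2]$, and so does $q_{l+1}/q_l$. Hence $1\le c_{l+1}/c_l\le g^2$.

Normalize $c$ and $\tau$ to sequences $\hat c,\hat\tau$ with sum one. Their difference $\hat c-\hat\tau$ has sum zero and changes sign at most once, from positive to negative. Their sum is nondecreasing. Thus $\sum_l(\hat c_l^2-\hat\tau_l^2)\le0$, which gives $2B\le\Theta\|c\|_1\le\theta U$.

*Case 3: $(q_l)$ is nonincreasing.* We prove $B^2\le U^2/\min(L,4)$ by induction on $L$. This suffices because $\theta\ge2/\sqrt{\min(L,4)}$. For $L=1$, $B=U$.

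For $j=1,2,3$, define

$$V_j(q)=\prod_{i=1}^j\Big(1+b\big(\underline\mu^{\circ i}(q)\big)\Big)-1,\qquad R_j(q)=\frac{jb}{1+b+\sqrt{(j+1)(b+b^2/2)}},$$

where $\underline\mu^{\circ i}$ is the $i$th iterate and $b=b(q)$ in $R_j$. Both functions are increasing. We first check that

$$V_j(q)\ge R_j(q)\qquad\text{for }0<q\le12.\tag{11}$$

We have $1/\underline\mu\le1/q+2$. For $q\le1/2$, the derivative of $1/b$ with respect to $1/q$ is at most $5/4$. Therefore, by convexity,

$$V_j\ge\sum_{i=1}^j\frac b{1+\frac52ib}\ge\frac{jb}{1+\frac54(j+1)b}\ge R_j,$$

where the last step uses $b\le2/7$. For $q\ge1/2$, (11) follows from monotonicity and the next table. Each entry gives a lower bound for $V_j$ at the left endpoint and an upper bound for $R_j$ at the right endpoint.

| Interval | $j=1$ | $j=2$ | $j=3$ |
|---|---|---|---|
| $[1/2,1]$ | 0.175 > 0.171 | 0.328 > 0.312 | 0.467 > 0.436 |
| $[1,2]$ | 0.223 > 0.212 | 0.414 > 0.385 | 0.583 > 0.537 |
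| $[2,4]$ | 0.267 > 0.253 | 0.489 > 0.458 | 0.683 > 0.637 |
| $[4,8]$ | 0.302 > 0.294 | 0.549 > 0.530 | 0.764 > 0.736 |
| $[8,12]$ | 0.330 > 0.316 | 0.596 > 0.571 | 0.826 > 0.791 |

Now let $L=j+1$, $b=b_1$ and $k=k_1$. Let $B_*,U_*$ be the quantities for the sequence $q_2,\dots,q_L$. Then

$$B^2=b^2+kB_*^2,\qquad U=b+(1+b)U_* .$$

Suppose $j\le3$. By the induction hypothesis, it is enough to show

$$(j+1)(b^2+kU_*^2/j)\le\big(b+(1+b)U_*\big)^2.\tag{12}$$

With $y=jb/U_*$, this is equivalent to $(y-1-b)^2\le(j+1)((1+b)^2-k)$. By Lemma 6(iv), it follows from

$$|y-1-b|\le\sqrt{(j+1)(b+b^2/2)}.\tag{13}$$

The upper bound on $y$ in (13) says $U_*\ge R_j(q_1)$. It holds by (11), since $U_*\ge V_j(q_1)$. For the lower bound, monotonicity of $(q_l)$ and $b<3$ give $U_*\le(1+b)^j-1\le jb(1+2b)$. Therefore

$$y\ge\frac1{1+2b}\ge1+b-\sqrt{2b+b^2},$$

which completes (13).

Suppose finally that $j\ge4$. By the induction hypothesis, we need the function

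$$s\mapsto\big(b+(1+b)s\big)^2-ks^2-4b^2$$

to be nonnegative at $s=U_*$. It is increasing for $s\ge0$, since $k\le(1+b)^2$. It is nonnegative at $s=R_3(q_1)$, because that value satisfies (13), and hence (12), with $j=3$. Since $U_*\ge V_3(q_1)\ge R_3(q_1)$, the induction is complete. ∎
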